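# Approximation Schemes for Noisy Interactive Graph Search on Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In noisy interactive graph search, a target is drawn from a known prior on an $n$-node tree and must be located through reachability queries, each with its own known error rate. The failure probability, averaged over the prior, may not exceed $\varepsilon$. The greedy method of Cong et al. (KDD 2022) is within a constant factor of a worst-case lower bound, where the constant depends on the maximum degree, the noise and $\varepsilon$. We reduce the factor to $1+\gamma$ for any $\gamma>0$, and we measure it against the best adaptive strategy for the given instance. The accuracy requirement is not relaxed. Fix $\gamma$ and an upper bound below $1/2$ on the error rates. Then our algorithm takes polynomial time when the degree is bounded and $\varepsilon\ge 2^{-\sqrt{\log n}}$, and it takes time quasi-polynomial in $n/\varepsilon$ on every tree.

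**Keywords:** Interactive Graph Search; Noisy Queries; Approximation Schemes

## 1 INTRODUCTION

Labeling an object against a large taxonomy can be delegated to crowd workers who have never seen the taxonomy. For a photograph of a sparrow, one may ask whether it shows an animal, then a bird, and then a sparrow. Tao et al. [16] formalized this process as interactive graph search. Every question is paid for, so the aim is to ask few of them.

Workers also make mistakes, and some questions are harder than others. Cong et al. [4] therefore gave each node its own error rate. Their main theorem [4, Theorem 3] shows that a Bayesian greedy rule reaches accuracy $1-\varepsilon$ with at most $2\log_\alpha n$ queries in expectation, for an explicit $\alpha>1$. This is $2/\log_2\alpha$ times the $\log_2 n$ queries of noiseless binary search. At a fixed positive noise level the factor is $\Theta(d^2/\varepsilon^2)$, where $d$ is the maximum degree.

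This factor is large, and its benchmark comes from a different instance. On the given instance the greedy rule can be arbitrarily far from optimal. Take two nodes joined by a noiseless edge, the lighter one having prior $\varepsilon+\xi<1/2$. The greedy rule always asks a query, although asking with probability $\xi/(\varepsilon+\xi)$ is enough.

In this paper we approximate the optimum of each instance to any prescribed precision. The obstacle is that noisy answers never eliminate a node, so an optimal strategy may depend on its whole history. We show that occasional reliable answers, bought by repetition, make most of that history irrelevant at little extra cost.

Our contributions are the following.

- We show that it suffices to solve a penalized problem up to an additive loss. Both the penalty and the loss can then be removed without exceeding $\varepsilon$ (Section 3).
- We solve the penalized problem by dynamic programming for bounded degree (Section 4.1), and by linear programming for arbitrary degree (Section 4.2). The latter rests on a lemma showing that the branches at a node can be searched independently of one another.
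- We obtain failure probability at most $\varepsilon$ and expected cost at most $(1+\gamma)\,\mathrm{OPT}$ (Section 4.3). For fixed $\gamma$, the running time is polynomial when the three quantities that [4] treats as constants are fixed: the degree, the noise bound and $\varepsilon$. If only $\gamma$ and the noise bound are fixed, it is quasi-polynomial in $n/\varepsilon$.

The results are theoretical. The exponents in the running times are large, and we report no experiments.

## 2 PROBLEM DEFINITION

Let $T$ be a rooted tree on a set $V$ of $n\ge2$ nodes, with maximum degree $d$. The target $z$ is drawn from a known prior $p$. A query $q$ asks whether $z$ lies in the subtree $T_q$. Its answer is wrong with known probability $e_q<1/2$, independently of all other answers. The root query is useless, so we identify each query with the edge above its node. We fix $\theta\in(0,1/2]$ with $e_q\le(1-\theta)/2$ for all $q$. All inputs are rational.

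A *strategy* asks queries adaptively, may use randomness, and outputs a node. We write $\mathbb P_z$ for probability when the target is $z$. For a nonnegative weight vector $w$, let $\|w\|=\sum_z w(z)$ and

$$\mathrm{cost}_w(\pi)=\sum_z w(z)\,\mathbb E_z[\text{number of queries}],\qquad \mathrm{err}_w(\pi)=\sum_z w(z)\,\mathbb P_z(\text{output}\ne z).$$

We omit the subscript when $w=p$.

**Definition 1 (Noisy Interactive Graph Search [4]).** *Given $T$, $p$, the error rates and $\varepsilon\in(0,1)$, minimize $\mathrm{cost}(\pi)$ subject to $\mathrm{err}(\pi)\le\varepsilon$. The infimum is denoted by $\mathrm{OPT}$.*

We use two standard facts. First, by Hoeffding's inequality, the majority of $h$ repetitions of a query is wrong with probability at most $\exp(-h\theta^2/2)$. This lets us imitate *exact* queries. Second, a connected set $X$ with nonnegative node weights has a *centroid* $o$, for which every component of $X-o$ has at most half the weight. To *split* $X$ at $o$ is to ask exact queries on its edges at $o$, and then replace $X$ by $\{o\}$ or by the component containing the target.

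At most $\log_2 n$ splits locate the target. Majority voting therefore gives a strategy with error at most $\varepsilon/2$ and cost at most

$$W=O\big(\theta^{-2}d\log(2n)\,\log(d\log(2n)/\varepsilon)\big).$$

Table 1 collects the notation used below.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\gamma$ | precision, at most $1/10$ until Section 4.3 |
| $\rho$ | $1+2\gamma$ |
| $L_{\max}$ | $\lceil 4W/\varepsilon\rceil$ |
| $L$ | penalty for a wrong output, in $[0,L_{\max}]$ |
| $\partial K$ | the edges with exactly one end in $K$ |

## 3 ACCURACY CONTROL

This section reduces Definition 1 to an unconstrained problem in which an additive loss is allowed.

### 3.1 Pricing a Wrong Output

For a penalty $L$, define

$$\Phi(w)=\inf_\pi\big\{\rho\,\mathrm{cost}_w(\pi)+L\,\mathrm{err}_w(\pi)\big\}.$$

**Lemma 1.** *The function $\Phi$ is positively homogeneous and has the following properties.*

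*(a) $\Phi(w)+\Phi(w')\le\Phi(w+w')$ and $\Phi(w)\le L\|w\|$.*

*(b) For each query $q$, $\Phi(w)\le\rho\|w\|+\sum_a\Phi(w_a)$, where $a$ ranges over the two answers and $w_a(z)=w(z)\mathbb P_z(a\mid q)$.*

*(c) If $w$ is supported on a connected set $K$, the infimum may be restricted to deterministic strategies of finite depth that query only edges inside $K$.*

*Proof.* An infimum of linear functions is homogeneous and superadditive. Stopping at once gives $\Phi(w)\le L\|w\|$, and starting with $q$ gives (b).

For (c), an edge not inside $K$ has the same answer distribution for all targets in $K$, so a coin can replace it. Cutting a strategy off after $N$ queries adds at most $L\,\mathrm{cost}_w/N$ to its objective. Finally, a randomized strategy is a mixture of deterministic ones. □

A *certified strategy* is a strategy together with known numbers $\bar c\ge\mathrm{cost}$ and $\bar\varepsilon\ge\mathrm{err}$. Its *score* is $\bar c+L\bar\varepsilon$. The next lemma is the usual Lagrangian mixing argument (compare [12]).

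**Lemma 2.** *Suppose that for each $L\in(0,L_{\max}]$ we can compute a certified strategy satisfying*

$$\bar c+L\bar\varepsilon\le(1+5\gamma)\,\mathrm{cost}(\pi)+L\,\mathrm{err}(\pi)\quad\text{for all }\pi.\tag{1}$$

*Then polynomially many such computations yield a strategy with error at most $\varepsilon$ and cost at most $(1+6\gamma)\mathrm{OPT}$.*

*Proof.* Let $g=1-\max_z p(z)-\varepsilon$. If $g\le0$, output the most likely node without asking anything. Assume $g>0$. A strategy asks no query with probability at least $1-\mathrm{cost}$, independently of the target. Its error is thus at least $1-\max_zp(z)-\mathrm{cost}$, which gives $\mathrm{OPT}\ge g$.

At $L=0$, outputting the most likely node satisfies (1) with $\bar\varepsilon>\varepsilon$. At $L=L_{\max}$, comparison with the strategy of Section 2 gives $\bar\varepsilon\le2W/L+\varepsilon/2\le\varepsilon$. Bisection therefore finds $L_1<L_2\le L_1+\gamma g$ whose strategies have $\bar\varepsilon_1>\varepsilon\ge\bar\varepsilon_2$.

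Run these two strategies with probabilities $\lambda$ and $1-\lambda$, where $\lambda\bar\varepsilon_1+(1-\lambda)\bar\varepsilon_2=\varepsilon$. By (1), $\bar c_i\le(1+5\gamma)\mathrm{OPT}+L_i(\varepsilon-\bar\varepsilon_i)$. Hence the mixture costs at most

$$(1+5\gamma)\mathrm{OPT}+(1-\lambda)(L_2-L_1)(\varepsilon-\bar\varepsilon_2)\le(1+6\gamma)\mathrm{OPT}.\qquad\square$$

### 3.2 Removing an Additive Loss

An *$A$-solver* is an algorithm that, for any prior $p$ and any **positive** error rates at most $(1-\theta)/2$, returns a certified strategy of score at most $\Phi(p)+A$.

The loss $A$ is negligible on runs of at least $A/\gamma$ queries, so we optimize that many initial queries exhaustively. To keep this affordable, we restrict them to a small set of edges.

**Lemma 3.** *Let $M=\lceil A/\gamma\rceil$ and $N=\lceil L_{\max}/\gamma\rceil$. A certified strategy satisfying (1) can be computed by backward induction over*

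$$O\big(\min\{(2n)^M,\;2^{O(M(M+\log N))}\}\big)$$

*histories, with at most one call to an $A$-solver for each.*

*Proof.* Let $\zeta=\gamma/(3N(2^M+N))$. Raise every error rate below $\zeta$ to $\zeta$. A strategy for the raised rates can be run on the original instance by flipping answers at random.

*The edge set.* Scan the edges in order of increasing error rate. Add $q$ to a set $Z$ if $p(T_q)>\zeta$ and $p(T_q\triangle T_{q'})>\zeta$ for all $q'$ already in $Z$.

The chosen subtrees form a forest under inclusion. Its leaves are disjoint, so there are at most $1/\zeta$ of them, and at most $1/\zeta$ members have several children. A member with exactly one child exceeds that child by mass more than $\zeta$, and these differences are disjoint. Thus $|Z|\le3/\zeta$. If $Z$ is empty, add an arbitrary edge.

*The strategy.* Consider the strategies that query only edges of $Z$ and may stop at any time, but that hand the posterior to the solver after $M$ answers. Backward induction over the $O((2|Z|)^M)$ histories finds the one of least score. If $\pi'$ is any strategy whose first $M$ queries lie in $Z$, then, with the raised rates, this score is at most

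$$\rho\,\mathrm{cost}(\pi')+L\,\mathrm{err}(\pi')+A\,\mathbb P(\pi'\text{ asks at least }M\text{ queries})\le(1+3\gamma)\,\mathrm{cost}(\pi')+L\,\mathrm{err}(\pi').\tag{2}$$

*The comparison.* It suffices to prove (1) for deterministic $\pi$. If $\pi$ asks nothing, take $\pi'=\pi$. Otherwise $\mathrm{cost}(\pi)\ge1$. Cut $\pi$ off after $N$ queries, which increases $L\,\mathrm{err}$ by at most $\gamma\,\mathrm{cost}(\pi)$. Raising the error rates then changes the run with probability at most $N\zeta$.

Obtain $\pi'$ by replacing each query $q\notin Z$ in the first $M$ levels of the decision tree.

- If $p(T_q)\le\zeta$, ask any edge of $Z$, discard its answer, and generate an answer as if $z\notin T_q$.
- Otherwise some $q'\in Z$ has $e_{q'}\le e_q$ and $p(T_q\triangle T_{q'})\le\zeta$. Ask $q'$ and add noise to reach error rate $e_q$.

Fewer than $2^M$ nodes of the decision tree are altered. So the run has the same law for all targets outside a set of mass at most $2^M\zeta$. Any single run contributes at most $(1+3\gamma)N+L\le3N$ to the right side of (2). Raising the rates and replacing the queries therefore add at most $3N(N+2^M)\zeta=\gamma\le\gamma\,\mathrm{cost}(\pi)$. This proves (1). □

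## 4 QUERY SELECTION

We now construct two solvers. In Sections 4.1 and 4.2 all error rates are positive. Running times omit factors polynomial in the bit length of the input.

### 4.1 Block Strategy for Bounded Degree

A *region* is a single node or a connected set $K$ with $|\partial K|\le2$. There are $O(n^2)$ regions. The next lemma uses a few exact queries to make a block of $m$ noisy answers irrelevant for the future.

**Lemma 4.** *Given a region $K$ and at most $m$ marked edges inside it, $2d(1+\log_2m)$ exact queries suffice to locate the target in a region $K'\subseteq K$ with no marked edge inside. The possible outcomes $K'$ partition $K$.*

*Proof.* While the current set contains marked edges, put a unit weight on one end of each and split at a centroid. Their number at least halves, so there are at most $1+\log_2m$ such splits. Unless a single node is reached, each split adds at most one boundary edge.

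Next, while the current set is not a single node and has $b\ge3$ boundary edges, put a unit weight on the inner end of each and split at a centroid. The result is a single node or has at most $\lfloor b/2\rfloor+1\le b-1$ boundary edges. This takes at most $1+\log_2m$ further splits. Every split partitions the current set and uses at most $d$ queries. □

We call this procedure *localization*. A *block strategy* starts at the region $V$. At a single node it outputs that node. At any other region $K$ it runs a *block*, which is a decision tree of noisy queries inside $K$. The block either stops with an output after fewer than $m$ queries, or asks $m$ queries. In the second case the strategy marks the queried edges, localizes, and continues at the resulting region.

Let $Y$ be the number of noisy queries in a run and $D$ the number of localizations.

**Lemma 5.** *In time $n^{O(m)}$ one can compute a block strategy with $\mathbb E[Y+\gamma mD]+L\,\mathrm{err}\le\Phi(p)$, together with its values of $\mathbb EY$, $\mathbb ED$ and $\mathrm{err}$.*

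*Proof.* Let $p_K$ be the restriction of $p$ to $K$, not normalized. Suppose a block at $K$ has transcript $\sigma$ and localization returns $K'$. No queried edge lies inside $K'$. So $K'\subsetneq K$, and the likelihood of $\sigma$ is a constant $\ell(\sigma,K')$ on $K'$.

Let $J(K)$ be the least objective from $K$ with weights $p_K$. After $\sigma$ and the localization, the least remaining objective is $\sum_{K'}\ell(\sigma,K')J(K')$. We can thus compute $J$ in order of increasing region size, by backward induction over $O((2n)^m)$ transcripts per region. The same recursion gives the three expectations.

We prove $J(K)\le\Phi(p_K)$ by induction. For a single node both sides vanish. Otherwise take $\pi$ as in Lemma 1(c), and use its first $m$ levels as the block. The charge $\gamma m$ arises only after $m$ queries, so the factor $\rho$ on those queries covers it. After a transcript $\sigma$ of length $m$, the remaining objective of $\pi$ is at least

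$$\Phi\Big(\sum_{K'}\ell(\sigma,K')\,p_{K'}\Big)\ge\sum_{K'}\ell(\sigma,K')\,J(K'),$$

by Lemma 1(a) and the induction hypothesis. □

It remains to remove the exact queries. We adapt the backtracking walk of Feige et al. [8]. A block must never be rerun when the walk returns to it, because rerunning would bias the output distribution.

Define a *search tree* whose vertices carry regions, with $V$ at the root. Each vertex has its own block transcript, generated when first needed and then stored. If the block continues, the children of the vertex are the outcomes of localization. If it stops, we attach below the vertex a chain of $r=1+\lceil\log_2L_{\max}\rceil$ copies with the same region and output.

**Algorithm 1: Block search with backtracking**

```
1  X ← root of the search tree
2  while X is not the last copy of a chain do            // one round
3      test every boundary edge of the region of X
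4      if some test places the target outside then X ← parent of X
5      else
6          if X is not a copy and has no transcript, run and store its block
7          if X is a copy or its block stopped then X ← next copy
8          else X ← the child found by localization
9  return the output stored at X
```

Lines 3 and 8 need $O(d\log m)$ exact answers per round. We imitate them by majority votes, resolving conflicting votes in a split arbitrarily. A round is *faulty* if one of its votes is wrong. With

$$\mu=O\big(\theta^{-2}d\log m\,\log(dm)\big)$$

queries per round for these votes, a round is faulty with probability at most $1/m$, whatever the past. Choose $m\ge4$ with $2(\mu+2)\le\gamma m$. This is possible with

$$m=O\big(d\gamma^{-1}\theta^{-2}\log^2(d/(\gamma\theta))\big).\tag{3}$$

**Theorem 1.** *Algorithm 1, applied to the block strategy of Lemma 5, gives a $(\gamma mr)$-solver with running time $n^{O(m)}$.*

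*Proof.* Fix $z$, and imagine all block transcripts sampled in advance. The vertices whose regions contain $z$ form a path of length $D+r$ from the root. This *true path* is distributed as a run of the block strategy with exact localizations, followed by a chain.

A round that is not faulty moves one step closer to the end of the true path. A faulty round moves at most one step away. The distance thus falls by at least $1/2$ per round in expectation. Averaging over $z$ and the transcripts, the number $R$ of rounds satisfies

$$\mathbb ER\le\bar R:=2(\mathbb ED+r).$$

The blocks on the true path cost at most $Y$. Any other block is run only in a faulty round, so those blocks cost at most $m\cdot\bar R/m$ in expectation. We may therefore take $\bar c=\mathbb EY+(\mu+1)\bar R$.

The output agrees with that of the true path unless the walk finishes a chain whose region misses $z$. In such a chain the position $j$ increases with probability at most $1/4$ and otherwise decreases, so $3^j$ is a supermartingale. Each entry at position 1 therefore reaches position $r$ before position 0 with probability at most $3^{1-r}$. The expected number of entries is at most $\bar R$. We may thus take $\bar\varepsilon=\mathrm{err}+3^{1-r}\bar R$, where $\mathrm{err}$ is the error of the block strategy.

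Since $3^{1-r}L\le1$, the score is at most

$$\mathbb EY+L\,\mathrm{err}+2(\mu+2)(\mathbb ED+r)\le\Phi(p)+\gamma mr.\qquad\square$$

### 4.2 Scheduling Strategy for Arbitrary Degree

At a node of large degree, a block may touch $m$ different branches, and localizing is then as expensive as the block itself. We instead search the branches independently and coordinate them through time stamps.

Choose an odd integer $h$, and set $k=\lceil h/\gamma\rceil$, so that

$$n\exp(-h\theta^2/2)\le\varphi:=\frac1{L_{\max}+n(k+h)}.\tag{4}$$

Some $h=O(\theta^{-2}\log(n/(\varepsilon\gamma\theta)))$ suffices. For now we allow exact queries at cost $h$ each.

Let $w$ be a weight vector on a connected set $K$ with $|K|\ge2$. Let $o$ be a centroid of $K$ for unit weights. The components $B_1,B_2,\dots$ of $K-o$ are the *branches*. The edges of branch $i$ are those inside $B_i$ together with its *gate*, the edge from $o$ to $B_i$. For every target in $K\setminus B_i$, answers on these edges have the same law as under $\mathbb P_o$.

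**Records.** A branch has three kinds of action:

- a noisy *query* on one of its edges, which takes work 1;
- a *probe*, meaning an exact query on its gate, which takes work $h$;
- a *rest*, which takes no work.

Every action carries a nonnegative integer *stamp*. A *record* consists of at most $k$ queries with their answers, followed by one probe or rest, with nondecreasing stamps. The result of the probe is not part of the record. A prefix $\sigma$ of a record is *open* if it is empty or ends in an answer. Its last stamp is $s(\sigma)$, with $s(\emptyset)=0$.

**Plans.** A *plan with horizon $t$* uses stamps at most $t$ and rests only with stamp $t$. It is a nonnegative function $x$ on prefixes such that

$$x(\emptyset)=1,\qquad x(\sigma)=\sum_\beta x(\sigma\beta),\qquad x(\sigma\beta a)=\mathbb P_o(a\mid\beta)\,x(\sigma\beta).\tag{5}$$

Here $\sigma$ is open and $\beta$ is a stamped action. In the last equation $\beta$ is a query and $a$ is an answer. We execute the plan by choosing $\beta$ after $\sigma$ with probability $x(\sigma\beta)/x(\sigma)$.

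Under the target $o$, a prefix $\sigma$ then has probability $x(\sigma)$. Under a target $z$ in the branch, it has probability $x(\sigma)\ell_\sigma(z)$, where $\ell_\sigma(z)$ is the product of $\mathbb P_z(a\mid\beta)/\mathbb P_o(a\mid\beta)$ over the answers in $\sigma$. Let $w^\sigma$ be the vector $w(z)\ell_\sigma(z)$ on that branch.

**Schedules.** A *schedule* consists of a horizon $t\le nk$, a plan $x_i$ with horizon $t$ for each branch, and a number $\Delta\ge0$. It must satisfy the linear constraints

$$\sum_i\mathbb E_o[\text{work of plan }i\text{ with stamps}\le s]\le\rho s+\Delta\qquad(0\le s\le t).\tag{6}$$

The plans use independent randomness, and their actions are executed in order of stamps, with ties broken by branch index. If a probe finds the target in $B_i$ and the record is $\sigma$, we abandon the other plans and recurse on $B_i$ with weights $w^\sigma$. If all plans end without such a probe, we output $o$.

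For a function $\Psi$ on weight vectors, give each record the value

$$v_\Psi(\sigma)=\rho\,s(\sigma)\|w^\sigma\|+\begin{cases}\Psi(w^\sigma)&\text{if }\sigma\text{ ends in a probe},\\ L\|w^\sigma\|&\text{if }\sigma\text{ ends in a rest}.\end{cases}$$

The *$\Psi$-value* of a schedule is

$$(\Delta+k+h)\|w\|+\rho t\,w(o)+\sum_i\sum_{\text{records }\sigma}x_i(\sigma)\,v_\Psi(\sigma).\tag{7}$$

On a single node we output that node and set $U(w)=0$. Otherwise we use a schedule of least $U$-value, and let $U(w)$ be that value. This is a recursion on $|K|$ with one linear program per horizon.

**Lemma 6.** *With probes charged $h$, this strategy has computable bounds on $\mathrm{cost}_w$ and $\mathrm{err}_w$ whose score is $U(w)$.*

*Proof.* If the target is $o$, the output is correct, and (6) bounds the expected work by $\rho t+\Delta$.

Suppose the target is in $B_i$, and condition on plan $i$ having record $\sigma$. The other plans are independent of plan $i$ and behave as under $\mathbb P_o$. Only actions with stamps at most $s(\sigma)$ are executed. The expected work of this schedule is therefore at most $\rho s(\sigma)+\Delta+k+h$. A rest leads to a wrong output, and a probe leads to the recursive call. Summing over targets and records gives (7) by induction, with the cost and error terms kept separately. □

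The main step is to show that independent plans lose little against a fully adaptive strategy. The difficulty is that such a strategy chooses its stopping time from the answers in all branches, while a schedule fixes its horizon in advance. We condition on the stopping time and correct the resulting bias with a few extra probes. Let

$$A_0=k+2h+h^2\lceil\ln(nk+1)\rceil/\gamma .$$

**Lemma 7.** *The least $\Phi$-value of a schedule is at most $\Phi(w)+A_0\|w\|$.*

*Proof.* Take any $\pi$ as in Lemma 1(c).

*Step 1: the records of $\pi$.* Call a query *counted* if it is among the first $k$ queries of its branch. Give the $j$-th counted query the stamp $j$, and let $\tau\le nk$ be the number of counted queries. The record of branch $i$ lists its counted queries and answers, and ends as follows.

- If there are $k$ such queries, it ends in a probe with the stamp of the last one.
- Otherwise it ends when $\pi$ stops, with stamp $\tau$. The last action is a probe if the output lies in $B_i$, and a rest if not.

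These probes are only bookkeeping and do not change $\pi$. In every run, the total work of the records with stamps at most $s$ is at most

$$s+h(s/k+1)\le(1+\gamma)s+h.\tag{8}$$

Let $P_i(\sigma)$ be the probability under $\mathbb P_o$ that the record of branch $i$ begins with $\sigma$. It satisfies (5), because a query and its stamp are determined before its answer arrives.

Consider the full history of $\pi$ up to the moment when record $i$ is completed as $\sigma$. Its likelihood ratio between $z\in B_i$ and $o$ is $\ell_\sigma(z)$. At least $s(\sigma)$ queries have been asked by then. After a rest, the output is wrong for every $z\in B_i$. After a probe, the remainder of $\pi$ has objective at least $\Phi(w^\sigma)$ for the weights $w^\sigma$. Summing over histories gives

$$\rho\,\mathrm{cost}_w(\pi)+L\,\mathrm{err}_w(\pi)\ge\rho\,w(o)\,\mathbb E_o\tau+\sum_i\sum_{\text{records }\sigma}P_i(\sigma)v_\Phi(\sigma).\tag{9}$$

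*Step 2: one schedule per horizon.* For each $t$ with $\mathbb P_o(\tau=t)>0$, let $Q_t=\mathbb P_o(\cdot\mid\tau=t)$. Its Kullback–Leibler divergence from $\mathbb P_o$ is $\kappa_t=\ln(1/\mathbb P_o(\tau=t))$. Let $Q_{i,t}$ be the law of record $i$ under $Q_t$.

Define a plan with horizon $t$ for branch $i$. After $\sigma$, it chooses $\beta$ with probability $Q_{i,t}(\beta\mid\sigma)$. If $\beta$ is a query and the answer is $a$, it continues from $\sigma\beta a$ with probability

$$\min\{1,\;Q_{i,t}(a\mid\sigma\beta)/\mathbb P_o(a\mid\beta)\}.$$

Otherwise it *interrupts*, that is, it probes with the stamp of $\beta$.

Let $F_{i,t}(\sigma)$ be the probability under the target $o$ that this plan produces $\sigma$ with no interruption up to and including the end of $\sigma$. Induction on the length gives $F_{i,t}(\sigma)\le Q_{i,t}(\sigma)$. In particular, all conditional probabilities that the plan uses are defined.

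*Step 3: the work constraints.* By (8) and $F_{i,t}\le Q_{i,t}$, actions other than interruptions contribute at most $(1+\gamma)s+h$ to the left side of (6).

Given $\sigma\beta$, the probability of an interruption is the total variation distance between $Q_{i,t}(\cdot\mid\sigma\beta)$ and $\mathbb P_o(\cdot\mid\beta)$. Let $\kappa_{t,j}$ be the $Q_t$-expected divergence between the laws of the $j$-th counted answer under $Q_t$ and under $\mathbb P_o$, given the full preceding history. The chain rule gives $\sum_j\kappa_{t,j}\le\kappa_t$.

Consider the events "record $i$ begins with $\sigma\beta$", over all $i$, all $\sigma$ and all queries $\beta$ with stamp $j$. They are disjoint, and each is determined by the history before the $j$-th counted answer. By $F_{i,t}\le Q_{i,t}$, convexity of total variation, and the inequalities of Pinsker and Jensen, the expected number of interruptions with stamp $j$ is at most $\sqrt{\kappa_{t,j}/2}$.

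By Cauchy–Schwarz, the expected work of interruptions with stamps at most $s$ is at most

$$h\sqrt{s\kappa_t/2}\le\gamma s+h^2\kappa_t/(8\gamma).$$

So (6) holds with $\Delta_t=h+h^2\kappa_t/(8\gamma)$. Now draw $t$ from the law of $\tau$ under $\mathbb P_o$. The mean of $\kappa_t$ is the entropy of $\tau$, which is at most $\ln(nk+1)$. Hence the mean of $\Delta_t+k+h$ is at most $A_0$.

*Step 4: interruptions do not increase the value.* Fix a branch $i$. Let $F$ be the mean of $F_{i,t}$ over $t$. Let $I(\sigma)$ be the mean probability, under the target $o$, of interrupting right after the open prefix $\sigma$. The mean of $Q_{i,t}$ is $P_i$, so $G=P_i-F$ is nonnegative. By (5) for $P_i$ and the definition of the plans,

$$G(\emptyset)=0,\qquad G(\sigma)=\sum_\beta G(\sigma\beta),\qquad G(\sigma\beta a)=\mathbb P_o(a\mid\beta)\,G(\sigma\beta)+I(\sigma\beta a).\tag{10}$$

An interruption after $\sigma$ produces a record of value $b(\sigma)=\rho s(\sigma)\|w^\sigma\|+\Phi(w^\sigma)$. Let $\beta$ be an action with $P_i(\sigma\beta)>0$. If $\beta$ is a probe or a rest, Lemma 1(a) gives

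$$b(\sigma)\le v_\Phi(\sigma\beta).$$

If $\beta$ is a query, its stamp is at least $s(\sigma)+1$. Since $\sum_a\mathbb P_o(a\mid\beta)\|w^{\sigma\beta a}\|=\|w^\sigma\|$, Lemma 1(b) and homogeneity give

$$b(\sigma)\le\sum_a\mathbb P_o(a\mid\beta)\,b(\sigma\beta a).$$

Multiply these inequalities by $G(\sigma\beta)$ and add them. By (10),

$$\sum_{\text{open }\sigma}G(\sigma)b(\sigma)\le\sum_{\text{open }\sigma}\big(G(\sigma)-I(\sigma)\big)b(\sigma)+\sum_{\text{records }\sigma}G(\sigma)v_\Phi(\sigma).$$

Cancelling and substituting $G=P_i-F$ yields

$$\sum_{\text{open }\sigma}I(\sigma)b(\sigma)+\sum_{\text{records }\sigma}F(\sigma)v_\Phi(\sigma)\le\sum_{\text{records }\sigma}P_i(\sigma)v_\Phi(\sigma).$$

The left side is the mean contribution of branch $i$ to (7). Together with (9) and Step 3, this bounds the mean $\Phi$-value of our schedules by the objective of $\pi$ plus $A_0\|w\|$. Some horizon does at least as well as the mean. Taking the infimum over $\pi$ proves the lemma. □

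**Theorem 2.** *On every tree there is an $(A_0\lceil\log_2n\rceil+1)$-solver with running time $(nk)^{O(k\log n)}$.*

*Proof.* We claim that $U(w)\le\Phi(w)+A_0\|w\|\log_2|K|$. This is clear for a single node. Otherwise each branch has at most $|K|/2$ nodes, and every schedule has $\sum_i\sum_{\text{records }\sigma}x_i(\sigma)\|w^\sigma\|\le\|w\|$. By induction, its $U$-value exceeds its $\Phi$-value by at most $A_0\|w\|(\log_2|K|-1)$. Lemma 7 now gives the claim.

Start from $K=V$ and $w=p$, and replace every probe by a majority of $h$ answers. An edge serves as a gate at most once per run. So there are fewer than $n$ probes and at most $n(k+h)$ queries, even if some votes are wrong. By (4), some vote is wrong with probability at most $\varphi$. Add $\varphi n(k+h)$ to the cost bound of Lemma 6 and $\varphi$ to its error bound. The score increases by at most 1.

There are $(nk)^{O(k)}$ records per call, and the recursion has depth at most $\log_2n$. The constraints (5) and (6) do not involve the recursively computed values. Hence bit lengths grow by a factor of at most $(nk)^{O(k)}$ per level, and the time bound follows. □

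### 4.3 Theoretical Guarantees

Combining the two solvers with Section 3 gives the main result.

**Theorem 3.** *For every instance of noisy interactive graph search on a tree and every $\gamma\in(0,1]$, one can compute a randomized strategy $\pi$ with*

$$\mathrm{err}(\pi)\le\varepsilon\qquad\text{and}\qquad\mathrm{cost}(\pi)\le(1+\gamma)\,\mathrm{OPT}.$$

*Up to a factor polynomial in the input length, the computation can be done within either of the following bounds, where $m$ is as in (3):*

$$\text{(i)}\ \ n^{O(m)}\exp\Big(O\Big(m^2\log^2\frac{d\log(2n)}{\theta\varepsilon}\Big)\Big),\qquad\qquad\text{(ii)}\ \ \exp\Big(O\Big(\gamma^{-2}\theta^{-4}\log^5\frac{n}{\varepsilon\gamma\theta}\Big)\Big).$$

*For fixed $d$, $\theta$ and $\gamma$, bound (i) is $n^{O(1)}2^{O(\log^2(1/\varepsilon))}$, which is polynomial for $\varepsilon\ge2^{-\sqrt{\log n}}$. For fixed $\theta$ and $\gamma$, bound (ii) is quasi-polynomial in $n/\varepsilon$, whatever the degree.*

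*Proof.* Use $\gamma/10$ in place of $\gamma$. Lemmas 3 and 2 turn either solver into a strategy with the stated error and cost.

For (i), Theorem 1 gives $M=mr$ in Lemma 3. Here $r=O(\log(d\log(2n)/(\theta\varepsilon)))$ and $\log N=O(M)$. So there are $2^{O(M^2)}$ solver calls, each taking time $n^{O(m)}$. The simplified form follows from $(\log\log n)^2=O(\log n)$.

For (ii), let $\Lambda=\log(n/(\varepsilon\gamma\theta))$. Then $h=O(\theta^{-2}\Lambda)$ and $A_0=O(\gamma^{-1}\theta^{-4}\Lambda^3)$. Theorem 2 gives $M=O(\gamma^{-2}\theta^{-4}\Lambda^4)$. There are $O((2n)^M)$ solver calls, each taking time $(nk)^{O(k\log n)}$, and the product is within (ii). □

The greedy rule of [4] is feasible for Definition 1. On every instance, our expected cost is therefore at most $1+\gamma$ times its expected cost. The example in Section 1 shows that it can be smaller by an unbounded factor.

## 5 RELATED WORK

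**Interactive Graph Search.** The problem is due to Tao et al. [16], and the noisy model is that of Cong et al. [4]. Their theorem also bounds the cost for each fixed target. Our improvement concerns the expectation over the prior, which is the objective in their problem definition. Linghu et al. [13] select queries by expected uncertainty reduction and learn worker expertise and query difficulty online, whereas we assume known error rates.

**Noisy Search and Hypothesis Testing.** With a common error rate, sharp bounds are known for binary search [6, 10] and for graph search with vertex queries that return a direction [6]. For edge queries, Dereniowski et al. [7] give a strategy with $O(\theta^{-2}d\log d\,\log(n/\varepsilon))$ queries. Gan et al. [9] compare with the instance optimum in general active hypothesis testing. Their fully adaptive ratio, specialized to our queries, is $O(\theta^{-2}\log(n/\varepsilon)\log n)$ when the error is bounded for each target. They also treat average error under a uniform prior. We know of no earlier approximation scheme for Definition 1.

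**Noiseless Search in Trees.** With exact answers and no failures allowed, minimizing the average number of edge queries is NP-hard even for bounded degree [2], and bounded-degree trees admit a fully polynomial approximation scheme [3]. For vertex queries, Berendsohn and Kozma [1] give an approximation scheme by dynamic programming over subtrees with small boundary. Our regions follow that idea. Nonuniform query costs are studied in [5, 15].

**Techniques.** The backtracking walk with chains is from [8], and mixing two Lagrangian solutions is familiar from [12]. Linear programs with one time-indexed policy per arm appear in work on stochastic knapsacks and bandits [11]. Step 3 of Lemma 7 uses the principle that conditioning on a likely enough event biases few coordinates, as in parallel repetition [14]. What we add is the use of localization to compress noisy histories, and the interruption argument that separates the branches without giving up accuracy.

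## 6 CONCLUSION

We have shown how to solve noisy interactive graph search on trees within a factor $1+\gamma$ of the instance optimum, while keeping the average failure probability at most $\varepsilon$. For fixed precision and noise bound, the running time is quasi-polynomial in $n/\varepsilon$ on all trees, and polynomial for bounded degree and $\varepsilon\ge2^{-\sqrt{\log n}}$. We leave open whether polynomial time is possible for unbounded degree, or for error rates that approach $1/2$.
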